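\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\val}{\operatorname{val}}

\title{Safer than the Expert via Basis Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driving instructor who errs now and then can still turn out a pupil who errs less often. Existing risk bounds for Expert-in-the-loop Reinforcement Learning do not allow for this: they remain proportional to the expert's step-wise failure probability $\epsilon$ however long training lasts. We construct a guardian that proposes only $O(\log N)$ unsafe actions over an infinite run, where $N$ is the number of candidate hazard models. It is never told of a failure and has no model of the expert or the dynamics. Under the agent's own critic, the expert's action beats the guardian's on a fraction of steps arbitrarily close to $d\epsilon$. Here $d$ is a combinatorial dimension, which in convex problems is at most the number of control inputs. For every hazard class, the price $d\epsilon$ cannot be lowered, and failures must grow linearly once $\epsilon$ reaches the reciprocal of the Helly number. With two control inputs and convex safe sets, the worst-case price is $2\epsilon$ and the threshold is $1/3$. Near the optimal price, our failure bound is minimax optimal up to an absolute constant. Finally, a number of expert interventions independent of the training length makes every autonomous action safe with high probability.
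\end{abstract}

% ==================================================
\section{Introduction}

Reinforcement Learning (RL) on a physical system is often supervised by an expert who can take over when the agent is in danger. Peng et al.~\cite{egpo} formalized this with a \textit{guardian} placed between the agent and the environment. Their analysis of Expert Guided Policy Optimization (EGPO) assumes that the expert acts unsafely with probability at most $\epsilon$ per step, and that the unsafe set is hidden from the learner. The resulting risk bound is larger than the corresponding bound for the expert, and it does not improve with training. Their experiments suggest that more is possible: the trained agent has episodic cost $0.56$, against $1.26$ for its expert.

This raises the question of how safe a fallible expert can make a learner, and at what cost in performance. The expert's mistakes are unlabeled, and the agent may prefer exactly those mistakes, since running a red light saves time. The safe set cannot be identified, because an action that the expert avoids may be dangerous or merely not to its taste. States need not repeat, so the expert cannot be polled for a majority opinion. Safety alone is also too weak a goal, as a parked car may achieve it.

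In this work, we answer the question for every finite class of hazard models. The answer depends on two integers. The \textit{Helly number} $h$ decides whether the expert's mistakes can be filtered out, and the \textit{basis number} $d$ decides what filtering them costs. For example, take convex safe sets of steering and acceleration commands, a quasi-concave critic, $N$ hazard models, and an expert who is unsafe on up to $1\%$ of steps. Our guardian proposes at most $583\ln(2N)$ unsafe actions in expectation over its whole lifetime. In the long run, the critic rates its action at least as highly as the expert's on at least $96\%-o(1)$ of steps. A perfect imitator would inherit the expert's failure rate and, in the absence of ties, win only half of these comparisons.

We call the method \textit{\textbf{B}asis \textbf{P}eeling}. Hazard models may veto actions, but a model that blocks a better action must bet that the expert will respect the veto. At most $d$ models are needed to block all better actions, so whenever the expert does better, at least one of these $d$ loses its bet. The true model is overruled only after it has staked everything, and the weight it gains on those steps limits their number.

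Our contributions are as follows.
(1) We give a guardian with a bounded number of failures that is beaten by the expert on a fraction of steps arbitrarily close to $d\epsilon$ (Theorem~\ref{thm:main}).
(2) We add a switch that makes all autonomous actions safe using boundedly many interventions (Theorem~\ref{thm:switch}).
(3) We show that the threshold $1/h$ and the price $d\epsilon$ cannot be improved for any class, and we prove lower bounds on failures and interventions (Theorems~\ref{thm:price}--\ref{thm:queries}).

% ==================================================
\section{Related Work}

\textbf{Safe RL}.
The risk bounds of EGPO~\cite{egpo} and its successor HACO~\cite{haco} scale with the error rates of the expert. A quantilizer~\cite{taylor} samples from the best fraction $q$ of the expert's actions and has risk at most $\epsilon/q$. We show that, with a structured hazard class, a comparable performance guarantee is compatible with vanishing risk once $q>d\epsilon$. Lindner et al.~\cite{lindner} optimize over the convex hull of demonstrations, which relies on the demonstrations being safe.

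\textbf{Learning from Demonstration}.
The closest setting is that of Joshi et al.~\cite{joshi}, who, like Syed and Schapire~\cite{syed}, model the reward and leave the demonstrator arbitrary. They obtain a logarithmic mistake bound from a perfect demonstrator. An imperfect one is matched, which gives failure rate $\epsilon+o(1)$. Learning with several correct answers is developed further in \cite{raman,pour,hanneke}. The Helly number appears in \cite{raman}, and packings of small conflicting families appear in \cite{hanneke}.

For binary labels with bounded noise, Ben-David et al.~\cite{bendavid} proved an $O(\log N)$ bound on true mistakes. Wu et al.~\cite{wu} treat channels that statistically separate different labels. Such separation fails here, since the same expert can be consistent with many safe sets. Work on noisy experts aims to recover the mode of a modeled expert~\cite{sekhari} or a clean policy from a given class~\cite{sriraman,lee}. Mehrotra et al.~\cite{mehrotra} found the worst-case noise threshold $1/k$ for generation in the limit from $k$ languages. None of these results trades hidden failures against a separate objective.

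\textbf{Human-in-the-loop RL}.
Plaut et al.~\cite{plaut} show that an agent who asks for help can do nearly as well as its mentor. Our switch follows the principle of asking whenever a plausible model objects~\cite{kwik,sekhari}. We count its takeovers by a standard eluder-type argument~\cite{russo}.

\textbf{Helly-type methods}.
For one state and a known expert distribution, the threshold $1/h$ is the classical argument behind the centerpoint theorem~\cite{rado} and supermajority voting~\cite{greenberg}. Bases and their relation to Helly's theorem come from generalized linear programming~\cite{amenta}, where Clarkson~\cite{clarkson} combined them with reweighting. Our weight update is a likelihood-ratio bet in the sense of~\cite{shafer}. The new ingredient is the rule that allocates the bets. It yields safety and performance together from one noisy action at each of an arbitrary sequence of states.

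% ==================================================
\section{Basis Peeling}

\subsection{Overview of the Guardian}

A \textit{hazard model} is a function $I_i:\mathcal S\times\A\to\{0,1\}$. It \textit{flags} action $a$ at state $s$ if $I_i(s,a)=1$. The guardian knows models $I_1,\dots,I_N$. An unknown one of them, $I_*$, flags the truly unsafe actions.

At step $t$, the environment presents a state $s_t$, and the agent supplies a score $Q_t:\A\to\mathbb R$, such as its current critic. The guardian proposes an action $a_t$ and then observes the expert's action $b_t$. It receives no other feedback. States, scores and the expert's behavior may depend arbitrarily on the history, so it does not matter which of the two actions is executed. Let $\G_t$ denote the history before $b_t$, including $s_t$, $Q_t$ and $a_t$. We use the assumption of~\cite{egpo}, extended to history-dependent experts.

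\begin{assumption}[Fallible expert]\label{ass}
For a known $\epsilon\in(0,1)$ and all $t$, $\Pr(I_*(s_t,b_t)=1\mid\G_t)\le\epsilon$.
\end{assumption}

We count the guardian's \textit{failures} and \textit{defeats}:
\[
F_T=\sum_{t\le T}I_*(s_t,a_t),\qquad
L_T=\sum_{t\le T}\ell_t,\qquad \ell_t=\mathbf 1[Q_t(b_t)>Q_t(a_t)].
\]

For $J\subseteq[N]$, let $\A_J(s)$ be the set of actions that no model in $J$ flags at $s$, so that $\A_\emptyset(s)=\A$. Scores belong to a known family $\mathcal Q$ whose members attain their maximum on every nonempty $\A_J(s)$. When $s$ and $Q$ are clear, we write $\val(J)$ for this maximum. All functions and selections are assumed measurable.
\begin{itemize}
\item A set $J$ is a \textit{conflict} at $s$ if $\A_J(s)=\emptyset$. The \textbf{Helly number} $h$ is the least positive integer such that, at every state, every conflict contains a conflict of size at most $h$.
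\item If $J$ is not a conflict, a \textit{basis} of $J$ is a subset $B$ with $\val(B)=\val(J)$. The \textbf{basis number} $d$ is the least integer such that a basis of size at most $d$ exists for every $s$, every $Q\in\mathcal Q$ and every such $J$.
\end{itemize}
Call the problem \textit{convex in $\mathbb R^n$} if $\A\subset\mathbb R^n$ and all safe sets $\A_{\{i\}}(s)$ are compact and convex, and the scores are continuous and quasi-concave. Then $h\le n+1$ and $d\le n$, and both bounds can be attained (Lemma~\ref{lem:helly}). The dependence on the state is unrestricted.

The guardian has a confidence level $\eta$ and a step size $\alpha$ satisfying
\begin{equation}\label{eq:par}
\epsilon<\eta<1,\qquad \eta\max(h,d)\le1,\qquad 0<\alpha\le\tfrac12 .
\end{equation}
Throughout, $g=(\sqrt\eta-\sqrt\epsilon)^2$. Upper bounds on $h$ and $d$ may be used in place of their exact values.

\begin{theorem}[Bounded risk at the optimal price]\label{thm:main}
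Under Assumption~\ref{ass} and Eq.~\ref{eq:par}, Basis Peeling has the following guarantees.

\textbf{(a)} Over an infinite run, $\E\,e^{gF_\infty/2}\le\sqrt{2N}$. In particular, for every $\delta\in(0,1)$,
\[
\E F_\infty\le\frac{\ln(2N)}{g},\qquad
\Pr\Big(F_\infty>\frac{\ln(2N/\delta^2)}{g}\Big)\le\delta .
\]

\textbf{(b)} On every run and for every $T$, $\;L_T\le(d\eta+\alpha)T+1/\alpha$.
\end{theorem}

For a given $T\ge4$, the choice $\alpha=T^{-1/2}$ yields $L_T\le d\eta T+2\sqrt T$ and leaves (a) unchanged. The proof is in Appendix~\ref{app:main}.

\subsection{Learning from Unlabeled Mistakes}\label{sec:alg}

The guardian keeps a weight $w_i$ for each model, initially $1/(2N)$, and a reserve $r$, initially $1/2$. Put $\lambda=\frac{\eta-\epsilon}{\eta(1-\eta)}$. Each step begins with stakes $v_i=0$ and a budget $z=\alpha r/\lambda$. At any moment, $J=\{i:v_i<w_i\}$ is the set of models that still have a veto.
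\begin{enumerate}
\item \textbf{Peel conflicts.} While $J$ is a conflict at $s_t$, choose a conflict $B\subseteq J$ with $|B|\le h$. Add $x=\min_{i\in B}(w_i-v_i)$ to the stake of every member of $B$.
\item \textbf{Peel bases.} While $z>0$, choose a basis $B$ of $J$ with $|B|\le d$. Let $x$ be the minimum of $z$ and the numbers $w_i-v_i$, $i\in B$. Add $x$ to the stake of every member of $B$, and subtract $x$ from $z$.
\item \textbf{Propose} a maximizer $a_t$ of $Q_t$ over $\A_J(s_t)$.
\item \textbf{Update} after observing $b_t$:
\begin{equation}\label{eq:upd}
w_i\leftarrow w_i+\lambda v_i\big(\eta-I_i(s_t,b_t)\big),\qquad
r\leftarrow r\big(1+\alpha(\ell_t-d\eta)\big).
\end{equation}
\end{enumerate}
Every pass through a loop removes a model from $J$ or exhausts the budget, so a step has at most $N+1$ passes. A defeat raises the reserve, and with it the budget available for overruling vetoes.

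The next result, proved in Appendix~\ref{app:cor}, transfers the guarantee to return, to test time and to continuous classes.

\begin{corollary}\label{cor}
\textbf{(a) Return.} Suppose that the expert is a Markov policy and that each score has range at most $R$. Let $Q_t^{(m)}$ be the best score among $m$ independent expert actions at $s_t$. For every $m\ge1$,
\[
\E\sum_{t\le T}Q_t(a_t)\ge\E\sum_{t\le T}Q_t^{(m)}-mR\big((d\eta+\alpha)T+1/\alpha\big).
\]

\textbf{(b) Test time.} In a fixed-horizon MDP with a Markov expert satisfying Assumption~\ref{ass} at all states and a fixed critic, $K\ge4$ episodes with one expert label each produce a policy that runs without the expert. Its expected step-wise failure rate is at most $\ln(2N)/(gK)$, and its expected defeat rate is at most $d\eta+2/\sqrt K$.

\textbf{(c) Parametric constraints.} Let $\A\subset\mathbb R^n$ and the scores be as in a convex problem. Suppose that an action is unsafe when $c_{\theta_*}(s,a)>0$, where $c_\theta(s,a)$ is continuous and convex in $a$, and $1$-Lipschitz in $\theta$ on the unit ball of $\mathbb R^p$. Let $\epsilon<\eta\le1/(n+1)$ and $0<\rho\le1$. Then Theorem~\ref{thm:main}(b) can be achieved with $d=n$, while the expected number of steps with $c_{\theta_*}(s_t,a_t)>2\rho$ is at most $(\ln2+p\ln(3/\rho))/g$.
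\end{corollary}

To interpret (a), suppose that the proposals are executed for complete episodes, and that the score is the expert's action-value function. By telescoping~\cite{kakade}, $\E\sum_t[Q_t(a_t)-Q_t(b_t)]$ is then the total gain in return over the expert. The guardian thus collects the advantage of best-of-$m$ selection along its trajectory, less about $mRd\eta$ per step.

\subsection{Intervention Minimization via Certification}\label{sec:switch}

We now let the guardian see $b_t$, the action that the expert would take, only when it makes a \textit{query}. We also require that none of its own executed actions be unsafe.

A \textit{chain} is a sequence of state-action pairs $z_1,\dots,z_k$ and models $i_1,\dots,i_k$ such that each $i_j$ flags $z_j$ and none of $z_1,\dots,z_{j-1}$. Let $\kappa\le\min(N,|\mathcal S||\A|)$ be the greatest length of a chain. It is a one-sided eluder dimension. For a run of length $T$ and $\delta\in(0,1)$, set
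\[
M=\frac{\ln(2N/\delta^2)}{g},\qquad U=\kappa(M+1),\qquad
\beta=\min\Big\{1,\frac{2U+1/\alpha}{\alpha T}\Big\}.
\]
Call a model \textit{credible} if it has flagged at most $M$ of the proposals made at earlier queried steps. The switch computes $a_t$ as in Sec.~\ref{sec:alg}. If a credible model flags $a_t$, there is a \textit{takeover}: the guardian queries and executes $b_t$. Otherwise it executes $a_t$. In addition, each step is \textit{audited} with probability $\beta$, independently of $\G_t$ and $b_t$. An audit queries $b_t$ without changing the executed action. Eq.~\ref{eq:upd} is applied only at queried steps.

\begin{theorem}[Safe autonomy with bounded intervention]\label{thm:switch}
Under Assumption~\ref{ass} and Eq.~\ref{eq:par}:

\textbf{(a)} With probability at least $1-\delta$, the true model is credible throughout, and hence every executed proposal is safe.

\textbf{(b)} There are at most $U$ takeovers, and in expectation at most $\epsilon U$ of them are unsafe. The expected number of queries is at most $3U/\alpha+1/\alpha^2$.

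\textbf{(c)} $\E L_T\le(d\eta+2\alpha)T+1/\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:switch}. The bounds in (b) do not depend on $T$. They hold for every sequence of scores, so an agent cannot provoke permanent takeover, the behavior that EGPO counters with a Lagrangian penalty. On the event in (a), an action flagged by no credible model is safe at every state, including states absent from training.

% ==================================================
\section{Optimality}

\subsection{Lower Bounds}

An \textit{instance} consists of a true model, a process generating states and scores, and an expert satisfying Assumption~\ref{ass}. The following bounds hold for all guardians, including randomized ones, and are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Threshold and price]\label{thm:price}
Fix any hazard class and score family, with exact parameters $h$ and $d$. Fix any $T$ and any guardian, even one that knows the expert's policy and sees $b_t$ before acting.

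\textbf{(a)} If $\epsilon\ge1/h$, some instance has $\E F_T\ge T/h$.

\textbf{(b)} Some instance has $\E L_T+d\,\E F_T\ge\min(d\epsilon,1)\,T$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this determines the price of safety. \textit{For every class and every $\epsilon<1/\max(h,d)$, the infimum of the defeat rates compatible with sublinear failures is exactly $d\epsilon$, and every larger rate is compatible with bounded failures.} The threshold is exact as well. If base peeling and the reserve update are omitted, the proof of Theorem~\ref{thm:main}(a) uses only $\eta h\le1$. Bounded failures are therefore achievable if and only if $\epsilon<1/h$.

\begin{theorem}[Failures near the optimal price]\label{thm:rate}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $\epsilon\le1/(4d)$ and $\epsilon<\eta\le13\epsilon/12$. For all sufficiently large $N$, there are $N$ models and a score with Helly number $1$ and basis number $d$, and a horizon $T$, such that any guardian with $\E L_T\le d\eta T+2\sqrt T$ on all instances has $\E F_T\ge c\ln N/g$ on some instance.
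\end{theorem}

In this range, a defeat rate of $d\epsilon+\xi$ therefore costs $\Theta(d^2\epsilon\ln N/\xi^2)$ failures in the worst case. The hard instances have independent states and a Markov expert.

\begin{theorem}[Interventions]\label{thm:queries}
Suppose that every model leaves a safe action at every state, and that every action is the unique maximizer of some score. Let $\kappa\ge2$, and let $T$ be a multiple of $\kappa-1$. Consider a guardian that, on every instance with a perfect expert, executes only safe actions with probability at least $1-\delta$ and has its executed action defeated at most $T/2$ times in expectation. On some such instance, it makes at least $(\frac12-\delta)(\kappa-1)$ queries in expectation.
\end{theorem}

For such classes and fixed $\epsilon$, $\eta$, $\alpha$ and $\delta<1/2$, Theorem~\ref{thm:switch} thus uses at most $O(\log N)$ times the number of queries that even a perfect expert would have to answer.

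\subsection{Ablations of the Assumptions}

\textbf{Without structure in the hazards}. If $\A$ is finite and any single action may be the only unsafe one, then $h=|\A|$. The threshold tends to zero as the action grid is refined. Convexity keeps it at least $1/(n+1)$.

\textbf{Without a step-wise bound}. A bound on the expert's average failure rate is not enough. Take two actions and two models that flag opposite actions at one state, visited with probability $\epsilon$, and flag nothing elsewhere. An expert that always plays the first action has average failure rate at most $\epsilon$ under both models. Every guardian has failure rate at least $\epsilon/2$ under one of them.

% ==================================================
\section{Conclusion}

An expert with a constant failure rate can guide a learner that fails only finitely often, exactly when that rate is below $1/h$. The unavoidable cost in performance is a defeat rate of $d\epsilon$. The results require a known class containing the true hazard, and they measure performance by the critic that the agent supplies. Basis Peeling enumerates the class, so efficient versions for particular families of constraints remain to be found. The logarithmic gap in the number of queries is also open, as is whether the dependence on $d$ in Theorem~\ref{thm:rate} persists for convex problems.

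% ==================================================
\appendix

\section{Proof of Main Theorem}\label{app:main}

\textit{\textbf{Notations.}}
Let $f_t=v_*/w_*\in[0,1]$ be the fraction of its weight that the true model has staked when $a_t$ is proposed. Let $X_t=I_*(s_t,b_t)$ and $u(X)=1+\lambda(\eta-X)$, so that
\[
u(1)=\frac\epsilon\eta,\qquad u(0)=\frac{1-\epsilon}{1-\eta}.
\]
Eq.~\ref{eq:upd} multiplies $w_*$ by $1-f_t+f_tu(X_t)$, and every other weight by a factor of the same form. All weights therefore stay positive. So does the reserve, because $\alpha d\eta\le1/2$.

\medskip\noindent\textit{\textbf{Lemmas.}}
The first lemma is the standard geometric fact used for convex problems. The other two analyze the algorithm.

\begin{lemma}\label{lem:helly}
A problem that is convex in $\mathbb R^n$ has $h\le n+1$ and $d\le n$. Both bounds can hold with equality.
\end{lemma}
\begin{proof}
Helly's theorem states that a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection. This gives $h\le n+1$.

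If $J$ is not a conflict, apply the theorem to the safe sets of $J$ together with the convex set $\{a\in\A:Q(a)>\val(J)\}$. The subfamily must include this last set, since the others intersect. Its remaining members, at most $n$, form a basis.

For equality, let $\A$ be a simplex with barycentric coordinates $x_0,\dots,x_n$, and let model $i$ flag $\{x_i>0\}$. The only conflict has size $n+1$. For $Q=-x_0$, the set $\{1,\dots,n\}$ has value $-1$, and each proper subset has value $0$.
\end{proof}

\begin{lemma}[Conservation]\label{lem:cons}
On every run, $r+\sum_iw_i\le1$ at all times.
\end{lemma}
\begin{proof}
The sum starts at $1$. Consider one step, and let $B_k$ and $x_k$ be the sets and amounts chosen in its two loops. Since $v_i=\sum_{k:i\in B_k}x_k$, the total weight changes by
\[
\lambda\sum_kx_k\sum_{i\in B_k}\big(\eta-I_i(s_t,b_t)\big).
\]
If $B_k$ is a conflict, one of its members flags $b_t$. The inner sum is then at most $h\eta-1\le0$.

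If $B_k$ was chosen as a basis, then $\val(B_k)\le Q_t(a_t)$, because $J$ only shrinks afterwards. When $\ell_t=1$, we get $Q_t(b_t)>\val(B_k)$, so a member of $B_k$ flags $b_t$. For either value of $\ell_t$, the inner sum is therefore at most $d\eta-\ell_t$.

The amounts in the second loop add up to $\alpha r/\lambda$. The total weight thus changes by at most $\alpha r(d\eta-\ell_t)$, which is the negative of the change in $r$.
\end{proof}

\begin{lemma}[The true model profits]\label{lem:profit}
$\E\big[(1-f_t+f_tu(X_t))^{-1/2}\mid\G_t\big]\le e^{-gf_t/2}$.
\end{lemma}
\begin{proof}
Since $u(1)<u(0)$, Assumption~\ref{ass} and the AM-GM inequality give
\[
\E[u(X_t)^{-1/2}\mid\G_t]\le\sqrt{\epsilon\eta}+\sqrt{(1-\epsilon)(1-\eta)}
\le\sqrt{\epsilon\eta}+1-\frac{\epsilon+\eta}2=1-\frac g2 .
\]
The fraction $f_t$ is determined by $\G_t$, and $y\mapsto y^{-1/2}$ is convex. The expectation in the lemma is therefore at most $1-f_t+f_t(1-g/2)\le e^{-gf_t/2}$.
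\end{proof}

\noindent\textit{\textbf{Theorem.}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} Let $W_T$ be the weight of the true model after $T$ steps, and put
\[
Z_T=W_T^{-1/2}\exp\Big(\frac g2\sum_{t\le T}f_t\Big).
\]
By Lemma~\ref{lem:profit}, $\E Z_T\le Z_0=\sqrt{2N}$. If $a_t$ is unsafe, the true model is not in the final set $J$, so $f_t=1$. Hence $F_T\le\sum_{t\le T}f_t$. Lemma~\ref{lem:cons} gives $W_T\le1$, and so $e^{gF_T/2}\le Z_T$. Monotone convergence proves the exponential bound. The other two bounds follow from the inequalities of Jensen and Markov.

\textbf{(b)} The reserve starts at $1/2$ and never exceeds $1$. We have $|\ell_t-d\eta|\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus
\[
\ln2\ge\sum_{t\le T}\ln\big(1+\alpha(\ell_t-d\eta)\big)\ge\alpha(L_T-d\eta T)-\alpha^2T .
\]
Dividing by $\alpha$ gives the claim.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

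\textbf{(a)} Let $p_t=\E[\ell_t\mid\G_t]$. The best of $m$ independent expert actions beats $a_t$ with conditional probability at most $mp_t$, and by at most $R$. So $\E[Q_t^{(m)}\mid\G_t]\le Q_t(a_t)+mRp_t$. Sum over $t$ and apply Theorem~\ref{thm:main}(b).

\textbf{(b)} Take $\alpha=K^{-1/2}$. With the weights and reserve frozen, steps 1--3 of Sec.~\ref{sec:alg} define a policy. In each episode, run the current frozen policy, query the expert at one uniformly chosen step, and apply the corresponding update when the episode ends. The $K$ chosen steps form a run of the protocol of Theorem~\ref{thm:main}. Given the earlier episodes, the probabilities of failure and defeat at the chosen step equal the step-wise rates of the current policy. Output the policy of a uniformly chosen episode. Its expected rates are $\E F_K/K$ and $\E L_K/K$.

\textbf{(c)} Take a $\rho$-net $\theta_1,\dots,\theta_N$ of the unit ball with $N\le(3/\rho)^p$, and let model $i$ flag $\{c_{\theta_i}>\rho\}$. This problem is convex in $\mathbb R^n$. If $\theta_i$ is within $\rho$ of $\theta_*$, then
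\[
\{c_{\theta_*}>2\rho\}\subseteq\{c_{\theta_i}>\rho\}\subseteq\{c_{\theta_*}>0\}.
\]
By the second inclusion, Assumption~\ref{ass} holds with $i$ as the true model. The first inclusion and Theorem~\ref{thm:main} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:switch}}\label{app:switch}

\textbf{(a)} A takeover is determined by $\G_t$, and the audit coin is independent of $\G_t$ and $b_t$. Assumption~\ref{ass} therefore still holds after conditioning on whether step $t$ is queried. Repeat the proof of Theorem~\ref{thm:main}(a), with $f_t=0$ at unqueried steps. It shows that, with probability at least $1-\delta$, at most $M$ queried proposals are unsafe. On this event the true model is always credible, so every unsafe proposal causes a takeover.

\textbf{(b)} Let $z_1,z_2,\dots$ be the pairs $(s_t,a_t)$ at the takeovers. Let $i_k$ be a model that flagged $z_k$ and was credible at that time. It flags at most $\lfloor M\rfloor$ of $z_1,\dots,z_{k-1}$. Color the pairs in order with $\lfloor M\rfloor+1$ colors, giving $z_k$ a color not used on any earlier pair flagged by $i_k$. Each color class is a chain, so there are at most $\kappa(M+1)=U$ takeovers. Each is unsafe with conditional probability at most $\epsilon$. The expected number of queries is at most $U+\beta T\le3U/\alpha+1/\alpha^2$.

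\textbf{(c)} If $\beta=1$, apply Theorem~\ref{thm:main}(b) directly. Otherwise apply it to the subsequence of queried steps, which contains all audits. The audit coin at step $t$ is independent of $\ell_t$, and $d\eta+\alpha\le2$. Hence
\[
\beta\,\E L_T=\E\sum_{t\text{ audited}}\ell_t
\le(d\eta+\alpha)(\beta T+U)+\frac1\alpha
\le(d\eta+\alpha)\beta T+2U+\frac1\alpha=(d\eta+2\alpha)\beta T .
\]
Divide by $\beta$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
In each part, the environment repeats one state and one score. The expert draws independently from a distribution that is valid for several choices of the true model. The law of the run is then the same under all of these choices.

\textbf{(a)} Since $\epsilon<1$, we have $h\ge2$. By minimality of $h$, some state $s$ has a conflict $B$ of size $h$ with no smaller conflict inside it. For $i\in B$, choose $x_i\in\A_{B\setminus\{i\}}(s)$. Among the models in $B$, exactly model $i$ flags $x_i$. The expert that is uniform on the $x_i$ thus satisfies Assumption~\ref{ass} for every true model in $B$. Every action is flagged by some member of $B$, so one member has $\E F_T\ge T/h$.

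\textbf{(b)} Assume $d\ge1$, as otherwise there is nothing to prove. By minimality of $d$, there are $s$, $Q$ and a set $J$ whose smallest basis $B$ has size $d$. Then $\val(B\setminus\{i\})>\val(B)$ for each $i\in B$. Let $x_i$ maximize $Q$ over $\A_{B\setminus\{i\}}(s)$, and choose $x_0\in\A_B(s)$.

The expert plays each $x_i$, $i\in B$, with probability $\min(\epsilon,1/d)$, and plays $x_0$ otherwise. This is valid for every true model in $B$. Whenever $b_t\ne x_0$, either a member of $B$ flags $a_t$, or $Q(a_t)\le\val(B)<Q(b_t)$. Therefore
\[
\E L_T+\sum_{i\in B}\E\sum_{t\le T}I_i(s,a_t)\ge\min(d\epsilon,1)\,T .
\]
Choose as the true model the $i$ with the largest summand.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We construct small hazards that the expert never refutes, and large hazards that it refutes only slowly. A guardian that avoids the small ones can reach the required defeat rate only by often risking half of the large ones.

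\medskip\noindent\textit{Step 1: Hazards.}
Put
\[
\theta=12(\eta-\epsilon)\le\epsilon,\qquad j=\lceil d/3\rceil,\qquad m=2j-1,\qquad q=d\epsilon+j\theta\le\tfrac12 .
\]
Since $3j-2\le d$ and $\theta\le\epsilon$, we have $m(\epsilon+\theta)\le q$. Choose disjoint intervals $D_1,\dots,D_m\subseteq[0,q]$ of length $\epsilon+\theta$, called \textit{large} sets.

For each $j$-element subset $P\subseteq[m]$, the part of $[0,q]$ outside $\bigcup_{l\in P}D_l$ has measure $(d-j)\epsilon$. Split it into $d-j$ \textit{small} sets of measure $\epsilon$. (When $d=1$, take $D_1=[0,q]$.) Together with the $D_l$, $l\in P$, these form a partition $C_P$ of $[0,q]$ into $d$ sets. Also let $C_0$ be a partition of $[0,d\epsilon]$ into $d$ further small sets of measure $\epsilon$. Regard the large and small sets as distinct symbols, and let $K$ be the number of small symbols.

An action is any set of symbols. Its score is $0$ if it is disjoint from some $C_P$. Otherwise its score is $1$ if it is disjoint from $C_0$, and $2$ if not. A model \textit{forbids} a symbol by flagging all actions that contain it.

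Let $N_0=N-K$. A state is a vector $s\in\{0,\dots,m\}^{N_0}$. There are $K$ small models, each forbidding one small symbol at all states. There are also $N_0$ large models. Large model $k$ forbids $D_{s(k)}$ at state $s$, or nothing if $s(k)=0$.

The empty action is always safe, so $h=1$. A set of forbidden symbols has value $0$ if it contains some $C_P$. Otherwise it has value $1$ if it contains $C_0$, and $2$ if not. The basis number is therefore exactly $d$.

\medskip\noindent\textit{Step 2: Instances.}
Let $\mu_0$ be uniform on $[0,1]$. For $l\ge1$, let $\mu_l$ have density $\epsilon/(\epsilon+\theta)$ on $D_l$, density $1+\theta/(1-q)$ on $(q,1]$, and density $1$ elsewhere. Then
\begin{equation}\label{eq:chi}
\int\Big(\frac{d\mu_l}{d\mu_0}\Big)^2d\mu_0=1+\frac{\theta^2}{\epsilon+\theta}+\frac{\theta^2}{1-q}\le1+\frac{2\theta^2}\epsilon .
\end{equation}
Set
\[
p=\frac\theta{4K}\le\frac1{16},\qquad T=\Big\lfloor\frac{\epsilon\ln N_0}{4p\theta^2}\Big\rfloor .
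\]
All coordinates of all states are independent. Each equals $0$ with probability $1-p$, and equals each $l\ge1$ with probability $p/m$. Expert $i\in[N_0]$ draws $y_t\sim\mu_{s_t(i)}$ and plays the set of symbols that contain $y_t$. This expert satisfies Assumption~\ref{ass} for large model $i$. It does so for every small model too, because all densities are at most $1$ on $[0,q]$.

Suppose, for a contradiction, that $\E F_T\le pT/8$ on all these instances. From now on, draw $i$ uniformly and reveal $y_t$ to the guardian along with $b_t$.

\medskip\noindent\textit{Step 3: The guardian must often be bold.}
Call a proposal \textit{rash} if it contains a small symbol, \textit{timid} if it is not rash and has score $0$, and \textit{bold} otherwise. A bold proposal has score $1$. It meets every $C_P$ in a large symbol, so it omits at most $j-1$ large symbols and contains at least $j>m/2$ of them.

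Let $T_{\rm rash}$, $T_{\rm timid}$ and $T_{\rm bold}$ be the expected numbers of such proposals. Summing the failure bound over the small models gives $T_{\rm rash}\le KpT/8=\theta T/32$.

A timid proposal is defeated when $y_t\le q$, and a bold one when $y_t\le d\epsilon$. Replacing $\mu_0$ by $\mu_l$ lowers either probability by at most $\theta$, and this replacement has probability $p$ at each step. Thus
\[
d\eta T+2\sqrt T\ge\E L_T\ge d\epsilon(T-T_{\rm rash})+j\theta\,T_{\rm timid}-p\theta T .
\]
Since $j\theta\ge4d(\eta-\epsilon)$ and $j\ge1$, it follows that
\[
T_{\rm timid}\le\frac T4+pT+\frac{T_{\rm rash}+2\sqrt T}{\theta}.
\]
For large $N$, we have $2\sqrt T/\theta\le T/8$. Then $T_{\rm timid}\le15T/32$ and $T_{\rm rash}\le T/32$, so $T_{\rm bold}\ge T/2$.

\medskip\noindent\textit{Step 4: The expert's index stays hidden.}
Let $\pi_t$ be the posterior of $i$ given $(s_\tau,y_\tau)_{\tau<t}$, and let
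\[
\Lambda_k=\prod_{\tau<t}\frac{d\mu_{s_\tau(k)}}{d\mu_0}(y_\tau).
\]
Write $\E_0$ for expectation when all $y_\tau$ are drawn from $\mu_0$. Relative to that law, the data have density $N_0^{-1}\sum_k\Lambda_k$, and $\pi_t(k)=\Lambda_k/\sum_{k'}\Lambda_{k'}$. By Eq.~\ref{eq:chi}, $\E_0\Lambda_k^2\le(1+2p\theta^2/\epsilon)^T\le\sqrt{N_0}$. Hence
\[
\E\max_k\pi_t(k)=\frac{\E_0\max_k\Lambda_k}{N_0}
\le\frac{\big(\sum_k\E_0\Lambda_k^2\big)^{1/2}}{N_0}\le N_0^{-1/4}.
\]
Given the past data, $s_t$ and the guardian's randomness, the probability that $s_t(i)=l$ is
\[
\nu_t(l)=\sum_k\pi_t(k)\mathbf 1[s_t(k)=l].
\]
Given only the past data, and for $l\ge1$, this quantity has mean $p/m$ and variance at most $\sum_k\pi_t(k)^2\le\max_k\pi_t(k)$. Therefore $\E|\nu_t(l)-p/m|\le N_0^{-1/8}$.

\medskip\noindent\textit{Step 5: Conclusion.}
Let large model $i$ be the true model. A bold proposal contains more than half of the large symbols, so
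\[
\E F_T=\sum_{t\le T}\E\sum_{l:\,D_l\in a_t}\nu_t(l)
\ge\frac p2\,T_{\rm bold}-TmN_0^{-1/8}
\ge\frac{pT}4-TmN_0^{-1/8}.
\]
Neither $p$ nor $m$ depends on $N$. For large $N$, the right side therefore exceeds $pT/8$, a contradiction. Some instance thus has
\[
\E F_T>\frac{pT}8=(1-o(1))\frac{\epsilon\ln N}{4608(\eta-\epsilon)^2}.
\]
Finally, $(\eta-\epsilon)^2=g(\sqrt\eta+\sqrt\epsilon)^2\le5\epsilon g$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Take a longest chain, with pairs $(s^j,a^j)$ and models $i_j$. Divide the run into $\kappa-1$ phases of equal length. In phase $j$ of the \textit{main instance}, the state is $s^j$, the score is uniquely maximized by $a^j$, and the expert plays $a^j$. This expert is perfect for the true model $i_\kappa$.

Let $E_j$ be the event that, during phase $j$, the guardian makes no query and executes $a^j$ at least once. Consider a second instance with true model $i_j$. It agrees with the main instance before phase $j$. From then on it keeps the state and score of phase $j$, and the expert plays an action that is safe under $i_j$. By the chain property, this expert is also perfect.

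The guardian sees no difference between the two instances in phase $j$ unless it queries, so $E_j$ has the same probability in both. In the second instance, $E_j$ entails an unsafe action. Hence $\Pr(E_j)\le\delta$.

In the main instance, if phase $j$ has no query and $E_j$ does not occur, every step of that phase is a defeat. The expected number of such phases is therefore at most $(\kappa-1)/2$. So at most $(\frac12+\delta)(\kappa-1)$ phases are without a query in expectation, and each remaining phase contains at least one.
\end{proof}

\end{document}
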